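# The Complexity of Finding Short Plans in 3S

Claude

*Autonomous unpublished manuscript*

## Abstract

Giménez and Jonsson showed that plans for the class 3S can be generated in polynomial time as systems of macros, although these plans may be exponentially longer than necessary. We study how far this can be improved. Let $n$ be the number of state variables and $\mathrm{opt}$ the optimal plan length. For each real constant $c\ge1$, we generate a plan of length $O(\mathrm{opt}^c)$ in time $2^{n/\lfloor c\rfloor}$, up to polynomial factors. We prove that the coefficient $1/\lfloor c\rfloor$ is optimal under the Strong Exponential Time Hypothesis. For causal graphs of fixed depth $d\ge1$, we achieve approximation ratio $O(n^d)$ in polynomial time, and prove that the exponent $d$ is optimal unless $\mathrm P=\mathrm{NP}$. The lower bounds hold even if all variables are symmetrically reversible.

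## 1. Introduction

A planner can be judged by the time it takes to find a plan and by the length of the plan it finds. For general propositional planning, finding any plan is already hard (Bylander, 1994). The two criteria separate in classes where some plan is easy to find. For such a class one can ask how much shorter the plans become as the planner is given more time.

The class 3S (Jonsson & Bäckström, 1998) is a natural setting for this question. Its problems have binary variables and acyclic causal graphs, and their shortest plans can be exponentially long. Nevertheless, the algorithm Macro-3S of Giménez and Jonsson (2008a) solves them in polynomial time by expressing plans with macros. On $n$ variables its plans have length at most $(3^n-1)/2$, and length $O(n^{d+1})$ if the causal graph has fixed depth $d$. Neither bound refers to the optimal length $\mathrm{opt}$. In fact, the first can be attained on a problem with $\mathrm{opt}=n$. At the other extreme, breadth-first search finds an optimal plan by visiting up to $2^n$ states.

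Our main result determines the trade-off between these extremes, assuming the Strong Exponential Time Hypothesis (SETH). For each integer $r\ge1$, we show how to generate a plan of length $O(\mathrm{opt}^r)$ in time $2^{n/r}$, up to polynomial factors. We then prove that, under SETH, the coefficient $1/r$ cannot be lowered even if we accept plans of length $O(\mathrm{opt}^{r+1-\varepsilon})$. The trade-off is therefore a step function. Length $\mathrm{opt}^{1.99}$ costs essentially as much as searching the whole state space, while length $O(\mathrm{opt}^2)$ costs only the square root of that.

We also study what is possible in polynomial time. The table summarizes the results, where $\varepsilon,\delta,\gamma>0$ are arbitrarily small constants and polynomial factors in running times are omitted.

| Setting | Achievable length | Unachievable length | Lower bound assumes |
|---|---|---|---|
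| Exponential time | $O(\mathrm{opt}^r)$ in time $2^{n/r}$ | $O(\mathrm{opt}^{r+1-\varepsilon})$ in time $2^{(1-\delta)n/r}$ | SETH |
| Polynomial time | $2^{n+o(n)}$ | $2^{n-n^{1/2+\varepsilon}}\cdot\mathrm{opt}$ | $\mathrm P\ne\mathrm{NP}$ |
| Polynomial time, $\mathrm{opt}\le n^2$ | $O(2^{\gamma n})$ | $2^{o(n)}$ | ETH |
| Polynomial time, fixed depth $d\ge1$ | $O(n^d\cdot\mathrm{opt})$ | $O(n^{d-\varepsilon}\cdot\mathrm{opt})$ | $\mathrm P\ne\mathrm{NP}$ |

Thus the base 3 in the length bound of Macro-3S can be lowered to 2. Unless $\mathrm P=\mathrm{NP}$, it cannot be lowered further even as an approximation ratio. Under the same assumption, the exponent in the bound $O(n^{d+1})$ cannot be lowered at all, even for problems that have a plan of length at most $n$.

### 1.1 Related Work

Jonsson and Bäckström (1998) proved that optimal planning for 3S is NP-hard. The result closest to ours is due to Giménez and Jonsson (2008b), who showed that approximation within polynomial factors is also NP-hard. We raise the factor to $2^{n-o(n)}$, identify the exact exponent at each fixed depth, and extend the analysis to exponential time. We know of no earlier matching upper and lower bounds for approximate planning in 3S.

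Bäckström and Jonsson (2017) obtained closely matching conditional time bounds of the form $2^{(1\pm\varepsilon)n}$ for several classes of satisficing and optimal planning. Bäckström, Jonsson, and Ordyniak (2021) studied the approximability of cost-optimal planning and its delete relaxation. Jonsson, Jonsson, and Lööw (2014) showed that plan existence is PSPACE-complete for general acyclic causal graphs. They also showed that bounded plan existence remains hard when domain transition graphs are strongly connected.

Several of our tools come from earlier work. Our algorithm generalizes Macro-3S. It inherits the idea of macros that restore all variables but one, as well as the recursive treatment of splitting variables. Solving projections and refining the solutions along the causal graph goes back to Knoblock (1994). Rintanen and Gretton (2013) used decompositions of this graph to bound plan length. The counter in Section 5 is the Gray code example analyzed by Bäckström and Nebel (1995). The analysis of graph products through fractional colorings in Section 6 is standard (see Feige & Kilian, 1998).

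### 1.2 Hardness and Running Time

A lower bound for plan generation says little if it only reflects the size of the output. Our reductions instead create a gap in the value of $\mathrm{opt}$. We state them for planners that output macros, but they apply equally to algorithms that only estimate the optimal length with the same guarantee.

We use two hypotheses about the satisfiability of $k$-CNF formulas on $N$ variables (Impagliazzo & Paturi, 2001). The Exponential Time Hypothesis (ETH) states that, for some $\eta>0$, 3-SAT cannot be solved in time $O(2^{\eta N})$. SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\delta)N})$.

**Theorem 1.1** (Impagliazzo, Paturi, & Zane, 2001). *For all $k$ and $\eta>0$ there is a constant $C$ with the following property. In time $2^{\eta N}\mathrm{poly}(N)$, a $k$-CNF formula on $N$ variables can be rewritten as a disjunction of at most $2^{\eta N}$ $k$-CNF formulas on the same variables, each with at most $CN$ clauses.*

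## 2. Notation

A planning problem $P=\langle V,\mathit{init},\mathit{goal},A\rangle$ consists of $n$ variables with domain $\{0,1\}$, an initial state, a partial goal state, and a set of operators. An operator $a$ is applicable in a state $s$ that agrees with its pre-condition $\mathit{pre}(a)$. The result $s\oplus\mathit{post}(a)$ is obtained by overwriting $s$ with the post-condition. A valid plan is an applicable operator sequence that leads from $\mathit{init}$ to a state agreeing with $\mathit{goal}$.

We write $|P|$ for the size of the problem and $\mathrm{opt}$ for the minimum length of a valid plan. We assume that the goal does not hold initially, so that $\mathrm{opt}\ge1$. The symbol $\log$ denotes the binary logarithm.

The causal graph has an edge $(u,v)$, $u\ne v$, if some operator mentions $u$ and has a post-condition on $v$. All our causal graphs are acyclic, so each operator $a$ changes a single variable $\mathit{var}(a)$. Its *prevail condition* $\mathit{prv}(a)$ is its pre-condition on the other variables. The set of proper ancestors of $v$ is $\mathit{Anc}(v)$. The *depth* of $P$ is the largest number of edges on a directed path.

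Following Giménez and Jonsson (2008a), we take problems to be in normal form. All variables are initially 0, and an operator that sets $v$ to $x$ requires $v=1-x$.

A *macro* is a sequence of operators and previously defined macros. Its *length* is the number of operators in its full expansion. A *planner* is a deterministic algorithm that, given a solvable problem, outputs a system of macros whose last macro expands to a valid plan. The length of this plan can be computed with one addition per symbol of the output.

## 3. The Class 3S

For a variable $v$ and $x\in\{0,1\}$, let $Q_x^v=\{\mathit{var}(a): \mathit{prv}(a)(v)=x\}$. Delete from the causal graph the edges from $v$ to $Q_x^v-Q_{1-x}^v$. Let $V_x^v$ be the union of the weakly connected components of the resulting graph that meet $Q_x^v$.

**Definition 3.1.** A variable $v$ is

- *static* if no operator sets it to 1, or if $\mathit{goal}(v)=0$ and no operator sets it to 0;
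- *symmetrically reversible* if each operator $a$ that changes $v$ has an inverse $\bar a$, which changes $v$ in the opposite direction and has the same prevail condition;
- *splitting* if $V_0^v\cap V_1^v=\emptyset$.

The class 3S consists of the problems with acyclic causal graph in which every variable is of at least one of these kinds.

We need two immediate properties of the sets $V_x^u$.

**(F1)** If $\mathit{prv}(a)(u)=x$, then $\mathit{var}(a)\in V_x^u$.

**(F2)** If $(y,z)$ is an edge and $y\ne u$, then $y\in V_1^u$ if and only if $z\in V_1^u$.

Our lower bounds use a subclass of 3S. A *toggle* for $v$ with condition $p$ is the pair of operators that change $v$ in the two directions under prevail condition $p$. A *toggle problem* has an acyclic causal graph, at least one toggle for each variable, and no operators outside toggles.

**Lemma 3.2.** *Every toggle problem is in 3S and is solvable.*

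**Proof.** All variables are symmetrically reversible. By induction on $i$, the first $i$ variables in topological order can be moved from any values to any other values. Indeed, if the $i$-th variable has to change, we establish the condition of one of its toggles and apply it. We then give the first $i-1$ variables their target values. ∎

## 4. Generating Short Plans for 3S

Macro-3S establishes a prevail condition one variable at a time. Our algorithm establishes it one block of variables at a time, using a shortest path within each block. It discards an operator if any of these paths is too long. No operator of an optimal plan is lost in this way.

### 4.1 Routes and Macros

Partition $V$ into *blocks* $B_1,\dots,B_r$ so that no edge leads from a block to an earlier block. Fix a topological order that lists the blocks consecutively. Let $U=V-B_r$. For $j<r$, let $R_j$ be the set of symmetrically reversible variables in $B_j$, and let $J=U-(R_1\cup\dots\cup R_{r-1})$.

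For $C\subseteq V$, a *$C$-walk* is a sequence of operators that change variables in $C$ and that is applicable from the all-zero state when pre-conditions outside $C$ are ignored. We use two kinds of partitions, each with an associated number $\Delta$:

1. Every block has at most $w$ variables, and $\Delta=2^w-1$.
2. No edge has both ends in the same block, and $\Delta=n$.

If $C$ lies within a block, every $C$-walk has a subsequence of length at most $\Delta$ that is a $C$-walk with the same final state. In the first case we remove cycles. In the second we keep only the last operator of each variable that ends at 1.

Fix an integer bound $t\ge0$. The following notions are defined by induction on the topological order.

**Definition 4.1.** Let $a$ be an operator with $\mathit{var}(a)=v$. For $j<r$, the *route* $\rho_j(a)$ is a shortest $(R_j\cap\mathit{Anc}(v))$-walk of admitted operators whose final state satisfies $\mathit{prv}(a)$ on $R_j$. The operator $a$ is *admitted* if

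1. all its routes exist and have length at most $t$, and
2. every $u\in J$ with $\mathit{prv}(a)(u)=1$ is enabled.

A variable $u\in U$ is *enabled* if some admitted operator $a_1^u$ sets it to 1 and, in case $\mathit{goal}(u)=0$, some admitted operator $a_0^u$ sets it to 0.

Admission depends only on $\mathit{var}(a)$ and $\mathit{prv}(a)$, so the inverse of an admitted operator is admitted. A static variable is never enabled. Hence every enabled variable in $J$ is splitting.

For each admitted operator $a$ we define macros $m_1(a),\dots,m_r(a)$. Let $m_1(a)=\langle a\rangle$. If $\rho_j(a)=\langle b_1,\dots,b_p\rangle$, let

$$m_{j+1}(a)=\langle m_j(b_1),\dots,m_j(b_p),\ m_j(a),\ m_j(\bar b_p),\dots,m_j(\bar b_1)\rangle .$$

Since $p\le t$, the length of $m_j(a)$ is at most $(2t+1)^{j-1}$.

We say that a state $s$ is *prepared for $v$* if, for each $u\in J\cap\mathit{Anc}(v)$, we have $s(u)=1$ exactly when $u$ is enabled and $v\in V_1^u$. Such a state is also prepared for each $y\in\mathit{Anc}(v)$. To see this, note that a path from $y$ to $v$ contains no ancestor $u$ of $y$, and apply (F2) along the path.

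**Lemma 4.2.** *Let $a$ be admitted, let $v=\mathit{var}(a)$, and let $1\le j\le r$. Suppose that the state $s$*

1. *is prepared for $v$,*
2. *is 0 on $\mathit{Anc}(v)\cap(R_1\cup\dots\cup R_{j-1})$, and*
3. *satisfies $\mathit{pre}(a)$ on $\{v\}\cup R_j\cup\dots\cup R_{r-1}\cup B_r$.*

*Then $m_j(a)$ is applicable in $s$ and results in $s\oplus\mathit{post}(a)$.*

**Proof.** We use induction on $j$. For $j=1$ it remains to check the prevail condition on each $u\in J$. If $\mathit{prv}(a)(u)=1$, then $u$ is enabled and $v\in V_1^u$ by (F1), so $s(u)=1$. If $\mathit{prv}(a)(u)=0$, then $v\in V_0^u$. Either $u$ is not enabled, or it is splitting and $v\notin V_1^u$. In both cases $s(u)=0$.

Now suppose that $s$ satisfies the hypotheses for $j+1$. Let $C=R_j\cap\mathit{Anc}(v)$ and $\rho_j(a)=\langle b_1,\dots,b_p\rangle$. Let $s_i$ be $s$ with its values on $C$ replaced by those reached after $i$ steps of the route. Hypothesis 2 gives $s_0=s$.

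The operator $b_i$ and the state $s_{i-1}$ satisfy the hypotheses for $j$. The first two are inherited from $v$. For the third, $b_i$ mentions no variable of a block after $B_j$, and the variables of $R_j$ that it mentions lie in $C$. Its pre-condition holds on these because the route is a $C$-walk. Thus $m_j(b_i)$ leads from $s_{i-1}$ to $s_i$.

The state $s_p$ satisfies $\mathit{prv}(a)$ on $R_j$, so $m_j(a)$ leads from it to $s_p\oplus\mathit{post}(a)$. Finally, $\bar b_i$ has the same prevail condition as $b_i$, and the hypotheses for $\bar b_i$ do not involve $v$. Hence $m_j(\bar b_i)$ leads from $s_i\oplus\mathit{post}(a)$ to $s_{i-1}\oplus\mathit{post}(a)$. ∎

### 4.2 Description of the Algorithm

Let $\sigma$ be a shortest $B_r$-walk of admitted operators whose final state satisfies the goal on $B_r$. We call the bound $t$ *feasible* if $\sigma$ exists and has length at most $t$, and every $u\in U$ with $\mathit{goal}(u)=1$ is enabled.

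**Lemma 4.3.** *If $P$ is solvable, every $t\ge\min(\mathrm{opt},\Delta)$ is feasible.*

**Proof.** Let $\Pi$ be an optimal plan. We show, in topological order, that all operators of $\Pi$ are admitted and that each $u\in U$ changed by $\Pi$ is enabled. For a given $u$ the second claim follows from the first, since $\Pi$ has to reset $u$ if $\mathit{goal}(u)=0$.

Consider an occurrence of $a$ in $\Pi$, and let $v=\mathit{var}(a)$. Each $u\in J$ with $\mathit{prv}(a)(u)=1$ is an ancestor of $v$ changed by $\Pi$, so it is enabled. For $j<r$, take the earlier operators of $\Pi$ that change variables of $R_j\cap\mathit{Anc}(v)$. They are admitted by induction, and they form a walk that establishes $\mathit{prv}(a)$ on $R_j$. Thus $\rho_j(a)$ exists and has length at most $\min(\mathrm{opt},\Delta)\le t$, so $a$ is admitted.

In the same way, the operators of $\Pi$ on $B_r$ show that $\sigma$ exists and has length at most $t$. Every variable with goal value 1 is changed by $\Pi$, so $t$ is feasible. ∎

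The algorithm reports failure if $\Delta$ is not feasible. Otherwise it uses binary search to find a feasible $t\le\Delta$ such that $t=0$ or $t-1$ is infeasible. It builds the macros for this $t$ and returns $\mathrm{Assemble}(V)$, where $\mathrm{Assemble}(W)$ is defined as follows.

1. If $W\subseteq B_r$, return the operators of $\sigma$ that change variables in $W$, in order, with each $a$ replaced by $m_r(a)$.
2. Otherwise, let $u$ be the first variable of $W$. Note that $u\in U$.
3. If $u\in J$ and $u$ is enabled, let $W_1=(W-\{u\})\cap V_1^u$ and $W_0=(W-\{u\})-W_1$. Return $\langle\mathrm{Assemble}(W_0),m_r(a_1^u),\mathrm{Assemble}(W_1)\rangle$, followed by $m_r(a_0^u)$ if $\mathit{goal}(u)=0$.
4. Otherwise, return $\mathrm{Assemble}(W-\{u\})$, followed by $m_r(a_1^u)$ if $\mathit{goal}(u)=1$.

**Lemma 4.4.** *If $t$ is feasible, $\mathrm{Assemble}(V)$ is a valid plan of length at most $(2n+t)(2t+1)^{r-1}$.*

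**Proof.** Every set $W$ in the recursion contains all children of its members, as well as all their parents in $B_r$. This holds for $V$. It is preserved by removing the first variable $u\in U$, and by (F2) it is preserved by the division into $W_0$ and $W_1$.

Each variable of $U$ is selected in step 2 of exactly one call, and each variable of $B_r$ reaches step 1 in exactly one call. The output is therefore a sequence of at most $2n+t$ macros $m_r(a)$, which gives the length bound.

We prove by induction along this sequence that each macro meets the hypotheses of Lemma 4.2 for $j=r$. Let $m_r(a)$ be reached in state $s$, and let $v=\mathit{var}(a)$. Take $u\in U\cap\mathit{Anc}(v)$. The call that selects $u$ has $v\in W$, so $m_r(a)$ is produced within one of its recursive calls. The call that selects $u$ is also the only one to insert macros with a net effect on $u$. Steps 3 and 4 now show that $s(u)=1$ exactly when $u\in J$, $u$ is enabled, and $v\in V_1^u$. This proves hypotheses 1 and 2.

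For hypothesis 3, first let $v\in U$. Then $a$ mentions no variable of $B_r$. Its pre-condition on $v$ holds because the only macros for $v$ are $m_r(a_1^v)$ and possibly a later $m_r(a_0^v)$. Now let $v\in B_r$, and let $W\ni v$ be the set treated in step 1. This set contains all variables of $B_r$ that $a$ mentions, and its variables have so far changed exactly as in $\sigma$. Hence $\mathit{pre}(a)$ holds on $B_r$.

In the final state, $B_r$ has the values reached by $\sigma$. Steps 3 and 4 achieve the goal on $U$. ∎

### 4.3 Complexity and Plan Length

**Theorem 4.5.** *Let $P$ be a solvable problem in 3S.*

*(a) For any integer $w\ge1$, in time $2^w\mathrm{poly}(|P|)$ we can generate macros for a valid plan of length at most $(2n+t)(2t+1)^{\lceil n/w\rceil-1}$, where $t\le\min(\mathrm{opt},2^w-1)$.*

*(b) If $P$ has depth $d$, in polynomial time we can generate macros for a valid plan of length at most $(2n+t)(2t+1)^d$, where $t\le\min(\mathrm{opt},n)$.*

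**Proof.** By Lemma 4.3, the bound found by binary search is at most $\min(\mathrm{opt},\Delta)$. Validity and length follow from Lemma 4.4.

For (a), cut a topological order into $\lceil n/w\rceil$ blocks of size at most $w$. We test $O(w)$ bounds. Each test takes polynomially many breadth-first searches on at most $2^w$ states. There are at most $r|A|$ macros $m_j(a)$, each with at most $2t+1$ symbols.

For (b), group the variables by the length of the longest path that ends in them. This gives $d+1$ blocks without internal edges. A shortest walk then consists of one admitted operator for each variable required to be 1, so no search is needed. ∎

**Corollary 4.6.** *There are planners for 3S with the following guarantees.*

1. *For each fixed integer $r\ge1$: length $O(\mathrm{opt}^r)$ in time $2^{n/r}\mathrm{poly}(|P|)$.*
2. *Length $2^{n+O(n/\log n)}$ in polynomial time.*
3. *For each fixed $\gamma>0$: time $n^{3/\gamma}\mathrm{poly}(|P|)$, and length $O(2^{\gamma n})$ whenever $\mathrm{opt}\le n^2$.*
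4. *For each fixed depth bound $d\ge1$: length $O(n^d\cdot\mathrm{opt})$ in polynomial time.*

**Proof.** For part 1, choose a rational $\alpha\in(0,1/2]$ whose binary entropy is at most $1/r$. First run breadth-first search on $P$ to depth $\lfloor\alpha n\rfloor$. It only visits states with at most $\alpha n$ ones, and there are at most $2^{n/r}$ of these. If it finds no plan, then $n<\mathrm{opt}/\alpha$, and Theorem 4.5(a) with $w=\lceil n/r\rceil$ gives length $O(\mathrm{opt}^r)$.

For part 2, take $w=\lceil\log n\rceil$ and use $2t+1<2^{w+1}$. For part 3, take $w=\lceil(3/\gamma)\log n\rceil$. Since $t\le n^2$, the logarithm of the length is at most $(2/3+o(1))\gamma n$. For part 4, the bound in Theorem 4.5(b) is at most $3^{d+1}n^d\,\mathrm{opt}$. ∎

## 5. Lower Bounds on Planning Time

We now prove that parts 1–3 of Corollary 4.6 are essentially optimal, using a single reduction from $k$-SAT.

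The idea is to place $r$ copies of a formula between $r+1$ counters. Each step of a counter forces the plan to check all clauses of the preceding copy. If the formula is satisfiable, one fixed assignment passes every check. Otherwise the assignment has to change between any two consecutive steps, and this forces at least $M$ steps of the preceding counter. The optimal length is then roughly $M$ in the first case and at least $M^{r+1}$ in the second.

There are two difficulties. For a tight bound, each copy may use only $N+o(N)$ state variables, so we cannot afford a variable per clause. Moreover, a plan might pass all checks by toggling one variable back and forth, which does not move the preceding counter. We solve the first difficulty by checking clauses in groups, and the second by adding a few parity bits.

### 5.1 The Reduction

Fix $k$. Let $F$ be a $k$-CNF formula with $N\ge2$ variables and $m\ge1$ clauses, and let $q=\lceil\sqrt{\log N}\rceil$. Divide the variables into $\lceil N/q\rceil$ sets of size at most $q$, and add a new *parity variable* to each set. We call the enlarged sets *chunks*. Their union is $X=\{x_1,\dots,x_h\}$, where $h=N+\lceil N/q\rceil$.

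Divide the clauses into $g=\lceil m/q\rceil$ groups of size at most $q$. A *witness* for a group is an assignment to all chunks that meet its clauses, such that these clauses are satisfied and each of the chunks has an even number of ones. There are at most $2^{kq^2}\le N^{4k}$ assignments of even parity to these chunks, so the witnesses can be listed in polynomial time. If some group has no witness, $F$ is unsatisfiable and no reduction is needed. We assume from now on that every group has one.

**Lemma 5.1.** *If $F$ is satisfiable, some assignment to $X$ extends a witness of every group. If $F$ is unsatisfiable, every choice of one witness per group contains two witnesses that disagree on at least two variables.*

**Proof.** For the first claim, extend a satisfying assignment by the appropriate parity bits. For the second, pairwise consistent witnesses would together satisfy $F$, so two of them disagree on some variable. Both assign the whole chunk of this variable with even parity. They therefore disagree on a second variable of that chunk. ∎

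A *counter* consists of variables $z_1,\dots,z_D$ with one toggle each. The toggle for $z_1$ has an empty condition. For $i\ge2$, the toggle for $z_i$ has the condition $z_1=\dots=z_{i-2}=0$, $z_{i-1}=1$.

**Lemma 5.2.** *The state graph of a counter is a path through all $2^D$ states, from $(0,\dots,0)$ to $(0,\dots,0,1)$. Along this path, edges that change $z_1$ alternate with edges that change other variables.*

**Proof.** The first claim is clear for $D=1$. The graph for $D+1$ consists of two copies of the graph for $D$, joined by one edge between their far ends, so the claim follows by induction. The second claim holds because each state lies on exactly one edge that changes $z_1$. ∎

The *position* of a counter is its distance from the all-zero state.

Given integers $r,M\ge1$, let $D$ be the least integer with $2^D>h(M+1)$. The problem $P(F,r,M)$ has counters $K_0,\dots,K_r$ of $D$ variables each. For $1\le j\le r$ it also has a copy $X_j$ of $X$ and a set $Y_j$ with one variable per clause group. Its toggles are the following.

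1. The variable $x_\ell$ of $X_j$ has one toggle, whose condition is that $K_{j-1}$ is at position $\ell(M+1)$.
2. A variable of $Y_j$ has one toggle for each witness of its group. The condition is that $X_j$ agrees with the witness.
3. Each $K_j$ has the toggles of a counter. For $j\ge1$ we strengthen their conditions. The toggle for $z_1$ requires all of $Y_j$ to be 0, and the other toggles require all of $Y_j$ to be 1.

The goal is to bring $K_r$ to position $M+1$. The order $K_0,X_1,Y_1,K_1,\dots,X_r,Y_r,K_r$ is topological, so this is a toggle problem. It has

$$n=(r+1)D+r(h+g)$$

variables and can be constructed in time $r\cdot\mathrm{poly}(N,m,\log M,\log r)$.

**Proposition 5.3.** *If $F$ is satisfiable, then $P(F,r,M)$ has $\mathrm{opt}\le(r+1)h(g+2)(M+1)$. Otherwise it has $\mathrm{opt}\ge M^{r+1}$.*

**Proof.** Suppose that $F$ is satisfiable, and let $\xi$ be the assignment given by Lemma 5.1. While $X_j$ holds $\xi$, each variable of $Y_j$ can be toggled at will. One step of $K_j$ then takes at most $g+1$ operators. A step of $K_0$ always takes one.

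For $j=1,\dots,r$ in turn, move $K_{j-1}$ from position 0 to position $h(M+1)$. At position $\ell(M+1)$, toggle the variable $x_\ell$ of $X_j$ if $\xi(x_\ell)=1$. Afterwards $X_j$ holds $\xi$ and is never changed again. Finally, move $K_r$ to its goal. The length of this plan is at most

$$r\big(h(M+1)(g+1)+h\big)+(M+1)(g+1)\le(r+1)h(g+2)(M+1).$$

Now suppose that $F$ is unsatisfiable, and fix a valid plan. A *$j$-crossing* is a contiguous segment of the plan such that the positions of $K_j$ before and after it differ by at least $M+1$. We prove by induction that a $j$-crossing has length at least $M^{j+1}$. This is clear for $j=0$.

Let $j\ge1$. A $j$-crossing traverses $M+1$ consecutive edges of the counter path, leading away from its starting position. Let $\tau_1<\dots<\tau_{M+1}$ be the times at which it first traverses these edges, and fix $i\le M$. By Lemma 5.2, the set $Y_j$ is all 0 at one of the times $\tau_i,\tau_{i+1}$ and all 1 at the other. Hence every variable of $Y_j$ is toggled in between.

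Choose one such operator for each variable of $Y_j$. This selects one witness per group. By Lemma 5.1, two of the witnesses disagree on distinct variables $x_\ell$ and $x_{\ell'}$ of $X_j$. Both variables are therefore toggled strictly between $\tau_i$ and $\tau_{i+1}$. At those two moments $K_{j-1}$ is at positions $\ell(M+1)$ and $\ell'(M+1)$, so there is a $(j-1)$-crossing strictly between $\tau_i$ and $\tau_{i+1}$.

We obtain $M$ disjoint $(j-1)$-crossings, of total length at least $M\cdot M^j$. This completes the induction. The whole plan is an $r$-crossing, which proves the bound. ∎

### 5.2 Consequences

Each of the next three proofs decides $F$ by running a planner on $P(F,r,M)$ and accepting if the resulting plan is shorter than $M^{r+1}$. By Proposition 5.3, this test never accepts an unsatisfiable formula. It remains to bound its running time and to show that it accepts all sufficiently large satisfiable formulas.

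**Theorem 5.4.** *Assume SETH. Fix an integer $r\ge1$ and constants $b\ge0$, $0<\varepsilon\le1$ and $0<\delta<1$. No planner for toggle problems runs in time $2^{(1-\delta)n/r}\mathrm{poly}(|P|)$ and generates plans of length $O(n^b\,\mathrm{opt}^{r+1-\varepsilon})$.*

**Proof.** Suppose that such a planner exists. Fix any $k$ and $C$, and let $F$ be a $k$-CNF formula with at most $CN$ clauses. Take $M=N^e$, where $e$ is an integer with $e\varepsilon>b+2(r+1)$. Then $h=N+o(N)$, $g=o(N)$ and $D=O(\log N)$. Hence $n=rN+o(N)$, and $|P|$ is polynomial in $N$.

If $F$ is satisfiable, then $\mathrm{opt}=O(N^2M)$. The plan generated has length

$$O\big(N^{b+2(r+1)}M^{r+1-\varepsilon}\big)=o(M^{r+1}).$$

The test thus decides $F$ in time $2^{(1-\delta)N+o(N)}$.

Given an arbitrary $k$-CNF formula, apply Theorem 1.1 with $\eta=\delta/2$ and test each resulting formula. The total time is $O(2^{(1-\delta/3)N})$. Since $\delta$ does not depend on $k$, this contradicts SETH. ∎

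Taking $r=\lfloor c\rfloor$ in Corollary 4.6(1) and Theorem 5.4 gives our main result.

**Theorem 5.5.** *For every real constant $c\ge1$, there is a planner for 3S that generates plans of length $O(\mathrm{opt}^c)$ in time $2^{n/\lfloor c\rfloor}\mathrm{poly}(|P|)$. Under SETH, no planner does so in time $2^{\tau n}\mathrm{poly}(|P|)$ for a constant $\tau<1/\lfloor c\rfloor$.*

Letting $r$ grow with the formula gives lower bounds for polynomial time.

**Theorem 5.6.** *Let $0<\varepsilon<1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time planner for toggle problems generates plans of length at most $2^{n-n^{1/2+\varepsilon}}\cdot\mathrm{opt}$.*

**Proof.** Let $F$ be a 3-CNF formula and $s=h+g+2$. Take $r=s^e$ and $M=2^r$, where $e$ is an integer with $2e\varepsilon>1$. The test runs in polynomial time. Since $r\le D\le r+s$, we have $r^2\le n\le r^2+4rs$. For large $s$ we also have $n^{1/2+\varepsilon}\ge rs^{2e\varepsilon}\ge5rs$. The approximation ratio is therefore at most $2^{r^2-rs}$.

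If $F$ is satisfiable and $s$ is large, then $\mathrm{opt}\le(r+1)s^22^{r+1}<2^{rs+r}$. The plan generated is then shorter than $2^{r^2+r}=M^{r+1}$. ∎

**Theorem 5.7.** *Assume ETH. There is a constant $\beta>0$ such that, for every $0<\gamma\le\beta$, no planner for toggle problems runs in time $O(|P|^{\beta/\gamma})$ and generates plans of length $O(2^{\gamma n})$ whenever $\mathrm{opt}\le n^2$. In particular, no polynomial-time planner achieves length $2^{o(n)}$ on these problems.*

**Proof.** By ETH and Theorem 1.1, there are $\eta>0$ and $C$ such that 3-CNF formulas with at most $CN$ clauses cannot be decided in time $O(2^{\eta N})$. Let $\beta=\min(\eta/7,1/6)$, and let $F$ be such a formula. Fix a rational $\mu$ with $2\gamma<\mu\le3\gamma$, and take $r=M=2^{\lceil\mu N\rceil}$.

We have $D\le N/2+O(\log N)$ and $g=o(N)$, so $rh\le n\le2rN$ for large $N$. If $F$ is satisfiable and $N$ is large, then

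$$\mathrm{opt}\le4r^2h(g+2)\le r^2h^2\le n^2.$$

The plan generated has length $O(2^{2\gamma rN})$, which for large $N$ is less than $2^{\mu rN}\le M^{r+1}$.

The problem is constructed in time $2^{3\gamma N}\mathrm{poly}(N)$, so the planner takes time $2^{3\beta N}\mathrm{poly}(N)$. To compare the plan length with $M^{r+1}$ we cap all sums at that value, which has $r\cdot\mathrm{poly}(N)$ bits. The whole test takes time $2^{6\beta N}\mathrm{poly}(N)=O(2^{\eta N})$, a contradiction. ∎

## 6. Causal Graphs of Bounded Depth

In this section we show that, at fixed depth, the ratio in Corollary 4.6(4) is essentially optimal. Each level of the causal graph now has to contribute a factor of almost $n$ to the gap. We obtain it from graph coloring. Variables with compatible conditions can be toggled in one batch, so the number of batches needed for a level is the chromatic number of a conflict graph.

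We use two known results about the chromatic number $\chi(G)$ of a graph with $N$ vertices.

- For every $\eta>0$, it is NP-hard to distinguish $\chi(G)\le N^\eta$ from $\chi(G)\ge N^{1-\eta}$ (Zuckerman, 2007, derandomizing Feige & Kilian, 1998).
- The fractional chromatic number of $G$ is at least $\chi(G)/(1+\ln N)$ (Lovász, 1975). By linear programming duality, there is a probability distribution on the vertices under which each independent set has probability at most $(1+\ln N)/\chi(G)$.

Let $G$ have at least one edge, orient its edges arbitrarily, and fix an integer $k$. A *test* is a pair $\theta=(i,(u,v))$, where $1\le i\le k$ and $(u,v)$ is an edge. Let $T$ be the set of tests. Each $k$-tuple $p$ of vertices defines a partial assignment $\pi_p$ to $T$. It gives $(i,(u,v))$ the value 0 if $p_i=u$, the value 1 if $p_i=v$, and no value otherwise.

Two tuples *conflict* if their assignments disagree on some test. Equivalently, they are adjacent in some coordinate. Let $\kappa$ be the least number of conflict-free classes into which the $N^k$ tuples can be divided.

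**Lemma 6.1.** $\big(\chi(G)/(1+\ln N)\big)^k\le\kappa\le\chi(G)^k$.

**Proof.** For the upper bound, color each coordinate separately. For the lower bound, note that a conflict-free class is contained in a product of $k$ independent sets. Under the $k$-fold product of the above distribution, it has probability at most $((1+\ln N)/\chi(G))^k$. ∎

The problem $P(G,k,d)$ has a variable $v_{j,\theta,p}$ for each *level* $j\in\{0,\dots,d\}$, test $\theta$ and tuple $p$. For fixed $j$ and $\theta$, these $N^k$ variables form the *row* $(j,\theta)$. Each level has $\lambda=|T|N^k\le kN^{k+2}$ variables.

Every variable has exactly one toggle. On level 0 its condition is empty. For $j\ge1$, the toggle of $v_{j,\theta,p}$ requires, for each test $\theta'$ on which $\pi_p$ is defined, that the whole row $(j-1,\theta')$ has the value $\pi_p(\theta')$. The goal is to set all of level $d$ to 1. This is a toggle problem of depth at most $d$.

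**Proposition 6.2.** *The problem $P(G,k,d)$ satisfies*
$$N^k(\kappa-1)^d\le\mathrm{opt}\le(d+1)\lambda\kappa^d.$$

**Proof.** For the upper bound, we show that from any state, level $j$ can be given any values using at most $L_j=\lambda(1+\kappa+\dots+\kappa^j)$ operators on levels $0,\dots,j$. This is clear for $j=0$. For $j\ge1$, treat the $\kappa$ conflict-free classes one at a time. The assignments $\pi_p$ of a class are consistent, so at most $L_{j-1}$ operators establish all the corresponding conditions on level $j-1$ simultaneously. We then toggle those variables $v_{j,\theta,p}$, with $p$ in the class, that need to change. The total is at most $\kappa L_{j-1}+\lambda=L_j$.

For the lower bound, fix a valid plan. A *$j$-sweep* is a contiguous segment in which every variable of some row of level $j$ changes. We prove by induction that a $j$-sweep has length at least $N^k(\kappa-1)^j$. This is clear for $j=0$.

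Let $j\ge1$. Choose one operator of the sweep for each variable of the row, and list the corresponding tuples in order of execution. Cut the list greedily into runs, starting a new run whenever the next tuple conflicts with a member of the current run. The runs are conflict-free, so there are at least $\kappa$ of them.

The first tuple of run $i+1$ disagrees with some tuple of run $i$ on a test $\theta'$. Between their two operators, the row $(j-1,\theta')$ changes from all 0 to all 1 or conversely. This gives a $(j-1)$-sweep strictly between the first chosen operators of runs $i$ and $i+1$. We obtain $\kappa-1$ disjoint $(j-1)$-sweeps, which completes the induction. The whole plan is a $d$-sweep. ∎

**Theorem 6.3.** *Fix $d\ge1$ and $0<\varepsilon<1$. For toggle problems of depth at most $d$ with one toggle per variable, it is NP-hard to distinguish $\mathrm{opt}\le n$ from $\mathrm{opt}\ge n^{d+1-\varepsilon}$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time planner for these problems generates plans of length $O(n^{d-\varepsilon}\cdot\mathrm{opt})$.*

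**Proof.** Choose $k\ge3$ so large that

$$k(d+1)-2d>(k+d+2)(d+1-\varepsilon),$$

and use the hardness of coloring with $\eta=1/k$. Construct $P(G,k,d)$. Add isolated variables, each with an unconditional toggle and no goal, until there are $n=(d+1)\lambda N^d=O(N^{k+d+2})$ variables. This takes polynomial time and does not change $\mathrm{opt}$.

If $\chi(G)\le N^{1/k}$, then $\kappa\le N$ by Lemma 6.1, and Proposition 6.2 gives $\mathrm{opt}\le n$. If $\chi(G)\ge N^{1-1/k}$, then $\kappa-1\ge N^{k-2}$ for large $N$. In this case $\mathrm{opt}\ge N^{k(d+1)-2d}$, which is at least $n^{d+1-\varepsilon}$ for large $N$ by the choice of $k$.

The second claim follows by applying the first with $\varepsilon/2$. ∎

## 7. Conclusion

We have given matching upper and conditional lower bounds on how far macro planning for 3S can be improved. Under SETH, plans of length $O(\mathrm{opt}^c)$ have time exponent exactly $1/\lfloor c\rfloor$. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation ratio has exponent exactly $d$ at fixed depth $d$, and exponential base exactly 2 in general. One algorithm, used with different partitions of the variables, underlies all the upper bounds.

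The results also bear on the use of 3S as a source of heuristics, which Giménez and Jonsson (2008a) suggested. With $r$ blocks, the number $t$ computed by our algorithm satisfies $t\le\mathrm{opt}\le(2n+t)(2t+1)^{r-1}$. It is thus an admissible heuristic value with a guaranteed accuracy, and our reductions limit the accuracy that any heuristic can guarantee in a given time.

The operators in both reductions have unboundedly many pre-conditions. We leave open whether the same step function governs problems with a fixed small number of pre-conditions per operator.
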